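# The Iteration Complexity of ADMM for Sparse Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse CCA estimator ECCAR is computed by ADMM, at a cost per iteration that is quadratic in the dimension. We ask how many iterations it needs. We consider $n\gtrsim\log(p+q)$ Gaussian samples of two well-conditioned views, with dimensions $p,q$ at least a large multiple of $n$ and a bounded number of canonical pairs. The regularization is a large multiple of $\sqrt{\log(p+q)/n}$, and ADMM starts at zero. At a fixed accuracy, the worst-case iteration count for the best constant penalty parameter is of order $\sqrt{pq}/n$, which makes the total cost cubic. Monotone penalty schedules do no better, even when chosen from the data. More generally, if the schedule dips and recovers by a factor of at most $\Gamma$, the optimal count is of order $1+\sqrt{pq/\Gamma}/n$. Alternating between two penalties attains this bound. With the two far enough apart, it computes the estimator to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, whatever the dimensions. The lower bound has a statistical form: early iterates put little weight on pairs of variables that are marginally uncorrelated, even when the canonical directions need them.

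**Keywords:** sparse CCA, ADMM, penalty schedules, iteration complexity, lasso.

## 1 Introduction

Sparse canonical correlation analysis (CCA) is most needed when two datasets $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ both have far more variables than observations. For this setting, Wu, Rousseau, Tuzhilina and Donnat [1] proposed ECCAR, which extracts canonical directions from the singular vectors of

$$
\widehat B=\operatorname*{argmin}_{B\in\mathbb R^{p\times q}}\mathcal L(B),\qquad 
\mathcal L(B)=\frac12\Big\|\frac1nXBY^\top-I_n\Big\|_F^2+\rho\|B\|_{1}. \tag{1}
$$

The method accounts for the covariance within each view, which the diagonal approximation of [2] ignores. It also avoids the cubic-cost Fantope projections of [3]. The alternating direction method of multipliers (ADMM, [4]) solves (1) in $O(Tpqn)$ operations when $n\le p\wedge q$, where $T$ is the number of iterations.

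The description of this cost as quadratic in the dimension [1, Section 2.3] treats $T$ as a constant. We ask whether it is one, and what the algorithm returns if it is stopped too soon.

**Towards an iteration count in high dimensions.** The usual theory of ADMM does not answer either question. Its sharp global rates require strong convexity [5, 6], whereas the Hessian in (1) has rank $n^2\ll pq$. Sharp rates for $\ell_1$ problems describe the phase after the support has been identified [7, 8]. Standard convergence theorems for varying penalties require the changes to be summable [9, 10], which excludes periodic schedules. Dimension-free rates are known for gradient methods in sparse estimation [11, 12], and we will see that they do not carry over to ADMM with a constant penalty. Appendix A gives a fuller comparison.

**Contributions.** We work under the Gaussian model and conditions (2) below, with ADMM started at zero.

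(1) We prove a lower bound that holds for all penalty schedules simultaneously (Theorem 3.1). A schedule enters only through the depth $\Gamma$ of its deepest valley, which equals one for constant and monotone schedules.

(2) We prove global linear convergence for a family of alternating schedules (Theorem 3.2). One member is the constant penalty of order $\sqrt{pq}/n$. Another has a rate that does not depend on $n$, $p$ or $q$.

(3) We show that the two bounds match for every $\Gamma$, at a fixed accuracy, on an explicit model with one canonical pair (Corollary 3.3). Both theorems also hold for the ordinary lasso with a Gaussian design (Corollary 3.4).

**Notations.** Matrices are identified with vectors. Thus $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ and supports are entrywise. The operator norm is $\|\cdot\|_{\rm op}$. For an index set $J$, $Z_J$ is $Z$ with the entries outside $J$ set to zero, and $\|Z\|_{(m)}=\max_{|J|\le m}\|Z_J\|$. We write $\mathcal S_\tau$ for entrywise soft-thresholding at level $\tau$. The positive constants $a,A,c_0,c,C$ depend only on the number $M$ below, and $c,C$ may change between occurrences.

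**Parameter space.** We use the canonical pair model of [1, 3]. The rows of $(X,Y)$ are independent centered Gaussian vectors with

$$
\Sigma_{XY}=\Sigma_XB^\star\Sigma_Y,\qquad B^\star=U^\star\Lambda^\star V^{\star\top},\qquad U^{\star\top}\Sigma_XU^\star=V^{\star\top}\Sigma_YV^\star=I_r .
$$

Here $r\ge1$, the diagonal matrix $\Lambda^\star$ holds the canonical correlations $\lambda_1^\star\ge\dots\ge\lambda_r^\star$, and the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$. For sufficiently large $c_0$ and $a$, we assume

$$
p\wedge q\ge c_0n,\qquad n\ge c_0\log(p+q),\qquad \rho\ge a\sqrt{\frac{r\log(p+q)}n}. \tag{2}
$$

For bounded $r$, the last condition has the order prescribed in [1]. For growing $r$ it is larger by a factor $\sqrt r$. Sparsity of $U^\star$ and $V^\star$ is needed only to show that $\widehat B$ is close to $B^\star$. The quantity governing our results is

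$$
\kappa=\frac{\operatorname{tr}\Sigma_X\,\operatorname{tr}\Sigma_Y}{n^2}\asymp\frac{pq}{n^2}.
$$

## 2 ADMM with a penalty schedule

### 2.1 The iteration

Let $\mathcal AB=XBY^\top/n$ and $y=I_n$. The adjoint is $\mathcal A^\top\Theta=X^\top\Theta Y/n$, so that $\mathcal A^\top y=\widehat\Sigma_{XY}$ and $\mathcal A^\top\mathcal AB=\widehat\Sigma_XB\widehat\Sigma_Y$. Given positive penalties $\mu_1,\mu_2,\dots$ and $Z_0=W_0=0$, ADMM computes

$$
\begin{aligned}
B_t&=(\mathcal A^\top\mathcal A+\mu_t)^{-1}(\mathcal A^\top y+\mu_tZ_{t-1}-W_{t-1}),\\
Z_t&=\mathcal S_{\rho/\mu_t}(B_t+W_{t-1}/\mu_t),\\
W_t&=W_{t-1}+\mu_t(B_t-Z_t).
\end{aligned}\tag{3}
$$

We take the sparse iterate $Z_t$ as its output. For $\mu_t\equiv\mu$, this is the algorithm of [1, Appendix B], whose scaled multiplier is $H=W/\mu$. That implementation diagonalizes $\widehat\Sigma_X$ and $\widehat\Sigma_Y$ once, so changing the penalty requires no new factorization. With standard dense matrix multiplication, each iteration costs $\Theta(pqn)$.

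### 2.2 The valley depth of a schedule

Define

$$
\Gamma_t=\max_{1\le i\le j\le k\le t}\frac{\mu_i\wedge\mu_k}{\mu_j}\ \ge1 .
$$

This is the largest factor by which the penalty falls and then recovers. It equals one for schedules that are constant, monotone, or first increasing and then decreasing. The simplest schedule with a deep valley is the following, whose depth is $\bar\mu/\nu$ from the third iteration on.

> **Algorithm 1 (ECCAR with alternating penalties).** Given $\nu\le\bar\mu$, run (3) with $\mu_t=\bar\mu$ for odd $t$ and $\mu_t=\nu$ for even $t$. Apply the truncation and normalization steps of [1, Algorithm 1] to $Z_t$.

**Remark (Intuition for $\Gamma$).** The nonzero eigenvalues of $\mathcal A^\top\mathcal A$ are all close to $\kappa$. As a result, the gradient used in (3) follows the true gradient at speed about $\mu_t/\kappa$, while $Z_t$ follows that gradient with step $1/\mu_t$. The within-view covariances act only after three things have happened: the gradient has picked up $\widehat\Sigma_{XY}$, the iterate has moved, and the gradient has reacted to the move. Doing all three quickly takes a large penalty, then a small one, then a large one.

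## 3 Theoretical Guarantees

### 3.1 A lower bound for every schedule

Let $J=\{(i,j):|(\widehat\Sigma_{XY})_{ij}|\le\rho/2\}$ be the set of pairs with small marginal sample covariance.

**Theorem 3.1.** *Assume (2). With probability at least $1-(p+q)^{-1}$, the following hold for every schedule and every $t\le c\sqrt{\kappa/\Gamma_t}$.*

*(a) The part of the iterate on $J$ satisfies*

$$
\|\widehat\Sigma_{XY}\|_\infty\,\|(Z_t)_J\|\le C\sqrt r\left(\sqrt{\frac n{p\wedge q}}+\frac{\Gamma_tt^2}{\kappa}\right)\|Z_t\|.
$$

*(b) If $\mu_1\le\dots\le\mu_t$, then $\|Z_t\|\le C\sqrt r\,t^2/\kappa$.*

The event does not depend on the schedule, so adaptive rules are covered. Since $\|B^\star\|\ge\sqrt r\lambda_r^\star/M$, part (b) is informative for every model in the parameter space. With any constant penalty, $\|Z_t-B^\star\|\ge\|B^\star\|/2$ for all $t\le c\sqrt{\lambda_r^\star\kappa}$.

A small iterate could still have the right singular vectors, which is why we also need the scale-free statement (a). When $\Sigma_X$ or $\Sigma_Y$ is not diagonal, $B^\star$ can put a constant fraction of its norm on entries where $\Sigma_{XY}$ vanishes. Early iterates miss these entries. In this respect they share the defect of the diagonal approximation that ECCAR was designed to remove.

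### 3.2 Global convergence with alternating penalties

**Theorem 3.2.** *Assume (2). On the event of Theorem 3.1, the minimizer $\widehat B$ is unique. There is a constant $A$ such that, whenever*

$$
\nu\le\bar\mu\le2\kappa\qquad\text{and}\qquad\nu\bar\mu\ge A\kappa, \tag{4}
$$

*the iterates of Algorithm 1 satisfy*

$$
\|Z_t-\widehat B\|\le C\sqrt r\,e^{-ct/\nu}\qquad\text{for all }t\ge0 .
$$

No incoherence, minimum-signal or strict complementarity condition is required. The two extreme choices are as follows, for an accuracy $\epsilon\le1$.

| Penalties | Iterations sufficient for accuracy $\epsilon$ | Cost of these iterations |
|---|---|---|
| $\nu=\bar\mu=\sqrt{A\kappa}$ | $O\big(\tfrac{\sqrt{pq}}n\log\tfrac{2r}\epsilon\big)$ | $O\big((pq)^{3/2}\log\tfrac{2r}\epsilon\big)$ |
| $\nu=2A,\ \bar\mu=\widehat\kappa$ | $O\big(\log\tfrac{2r}\epsilon\big)$ | $O\big(pqn\log\tfrac{2r}\epsilon\big)$ |

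Here $\widehat\kappa=\operatorname{tr}\widehat\Sigma_X\operatorname{tr}\widehat\Sigma_Y/n^2$ is the mean eigenvalue of $\mathcal A\mathcal A^\top$. It lies in $[\kappa/2,3\kappa/2]$ on the same event. Up to the logarithm, the second row costs as much as forming $\widehat\Sigma_{XY}$.

### 3.3 The optimal number of iterations

Consider the model

$$
\Sigma_X=I_p+\tfrac12(e_1e_2^\top+e_2e_1^\top),\qquad\Sigma_Y=I_q,\qquad\Sigma_{XY}=\tfrac12e_1e_1^\top. \tag{5}
$$

It has $M=2$, $r=1$, $\lambda_1^\star=1/\sqrt3$ and $B^\star=\frac13(2e_1-e_2)e_1^\top$. Its canonical direction in the first view is proportional to the unit vector $u=(2e_1-e_2)/\sqrt5$.

Call $Z_t$ *accurate* if it is nonzero and has a leading left singular vector within distance $1/4$ of $\pm u$. Let $T(\Gamma)$ be the least $t$ such that some schedule with $\Gamma_t\le\Gamma$ makes $Z_t$ accurate. The schedule may depend on both the data and the true parameters.

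**Corollary 3.3.** *In model (5), assume (2) and $\rho\le c$. With probability at least $1-C(p\wedge q)^{-c}$,*

$$
c\left(1+\frac1n\sqrt{\frac{pq}\Gamma}\right)\le T(\Gamma)\le C\left(1+\frac1n\sqrt{\frac{pq}\Gamma}\right)\qquad\text{for all }\Gamma\ge1 .
$$

Thus, even with only three relevant variables, every constant or monotone schedule spends at least of order $(pq)^{3/2}$ operations in the implementation of [1]. This is cubic when $p=q$. A bounded iteration count requires a valley of depth at least of order $pq/n^2$, and that depth suffices. The corollary does not compare ECCAR with Fantope solvers, whose iteration counts we do not study.

### 3.4 The ordinary lasso

**Corollary 3.4.** *Let $X$ be as above, with $p\ge c_0n$ and $n\ge c_0\log p$. Apply ADMM to $\frac1{2n}\|w-X\beta\|^2+\rho\|\beta\|_1$. With probability at least $1-1/p$, the conclusions of Theorems 3.1 and 3.2 hold for all nonzero $w\in\mathbb R^n$ and all $\rho\ge a\|w\|\sqrt{\log p}/n$. Here $\kappa=\operatorname{tr}\Sigma_X/n$, and $\sqrt r$, $p\wedge q$, $\widehat\Sigma_{XY}$ are replaced by $\|w\|/\sqrt n$, $p$, $X^\top w/n$.*

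For the textbook lasso solver [4], a constant penalty therefore carries a factor $\sqrt{p/n}$ in this regime, and alternation removes it.

## 4 Conclusion

In the regime studied here, the penalty schedule decides whether the ADMM solver of ECCAR has quadratic or cubic cost. The relevant feature of the schedule is its valley depth, and two alternating values are optimal up to constants at every depth.

Our lower bounds concern the iteration (3) from a zero start and at a fixed accuracy. They do not cover over-relaxation, momentum or warm starts, and they do not show that the factor $\log(1/\epsilon)$ is necessary. The constants are not optimized, and we report no experiments. For orientation, $\sqrt{pq}/n$ is at most $2.5$ in the simulations of [1] and about $45$ in its transcriptomics example.

## Appendix A. Related Works

The closest work is that of Demanet and Zhang [7] on Douglas–Rachford splitting for basis pursuit. They identify the eventual linear rate as $\cos\theta$ for a principal angle $\theta$. With an added quadratic term and a tuned constant parameter, they improve it to $1/(1+\tan\theta)$. The square root in our constant-penalty rate is analogous to that improvement. They explicitly leave aside the transient phase, which is the subject of Theorem 3.1. Local rates under partial smoothness appear in [8]. For strongly convex problems, rates governed by the square root of the condition number appear in [5, 6].

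Cycling the parameter of a splitting method goes back to alternating direction methods for commuting linear operators [13, 14]. Non-monotone steps also accelerate gradient descent [15]. For ADMM, adaptive rules with summable changes are analyzed in [9, 10]. Online scaling [16] gives trajectory-dependent global guarantees and fast convergence after active-set identification. Vector approximate message passing can be read as Peaceman–Rachford splitting with adaptive steps [17]. We know of no earlier matching bounds in terms of $n$, $p$, $q$ and the schedule, either for (1) or for the lasso.

Agarwal, Negahban and Wainwright [11] and Xiao and Zhang [12] showed that restricted eigenvalues give gradient methods dimension-free geometric rates. The point of Theorem 3.2 is that ADMM attains such a rate through its penalty alone. The strategy of keeping all iterates sparse comes from [12]. Here it is carried out by bounding the total variation of the gradient sequence.

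## Appendix B. Technical lemmas

Let $K=\mathcal A\mathcal A^\top$ and $\mathbb D=\{z\in\mathbb C:|z-\kappa|\le\kappa/2\}$. Below, $\phi$ ranges over real rational functions with no pole in $\mathbb D$, and $|\phi|_{\mathbb D}=\max_{\mathbb D}|\phi|$. Our analysis of (3) uses only the following deterministic conditions, for an integer $m\ge1$ and numbers $L\ge1$ and $R,\delta>0$.

- **(A1)** The spectrum of $K$ lies in $[\kappa/2,3\kappa/2]$.
- **(A2)** $L^{-1}\|D\|^2\le\|\mathcal AD\|^2\le L\|D\|^2$ for every $D$ with at most $m$ nonzero entries.
- **(A3)** $\|\mathcal A^\top\phi(K)y\|_{(m)}\le R|\phi|_{\mathbb D}$ for all $\phi$.
- **(A4)** $\|\mathcal A^\top(\phi(K)-\phi(\kappa))y\|_{(m)}\le\delta R|\phi|_{\mathbb D}$ for all $\phi$.
- **(A5)** $\rho\sqrt m\ge1000L^2R$.

By duality, (A2) implies $\|\mathcal A^\top\Theta\|_{(m)}\le\sqrt L\|\Theta\|$ for every $\Theta$.

### B.1 The random design

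**Lemma B.1.** *Under (2), conditions (A1)–(A5) hold with probability at least $1-(p+q)^{-1}$, with*

$$
m=\Big\lfloor\frac n{64\log(p+q)}\Big\rfloor,\qquad L=16M^2,\qquad R=C\sqrt r,\qquad\delta=C\sqrt{\frac n{p\wedge q}} .
$$

*Proof.* **Step 1. Decoupling the views.** Let $\Xi$ be an independent $n\times r$ standard Gaussian matrix, and put

$$
\widetilde X=X-(XU^\star-\Xi)U^{\star\top}\Sigma_X .
$$

Computing covariances shows that $\widetilde X$ has the law of $X$ and is independent of $Y$. The entries of $XU^\star-\Xi$ are independent $N(0,2)$, and $\|\Sigma_XU^\star\|_{\rm op}\le\sqrt M$. Hence $\|X-\widetilde X\|\le\sqrt{10Mnr}$ with probability at least $1-e^{-n}$.

**Step 2. Conditions (A1) and (A2).** Let $E_X=XX^\top/\operatorname{tr}\Sigma_X-I_n$, and define $E_{\widetilde X}$ and $E_Y$ likewise. For a fixed unit vector $w$, the weighted chi-square inequality [18, Lemma 1] gives

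$$
\mathbb P\big(|w^\top XX^\top w-\operatorname{tr}\Sigma_X|>2M\sqrt{px}+2Mx\big)\le2e^{-x}.
$$

Take $x=4n$ and a $1/4$-net of the sphere with at most $9^n$ points. With probability at least $1-6e^{-n}$, the three matrices $E_X,E_{\widetilde X},E_Y$ have operator norm at most

$$
\eta:=24M^2\sqrt{n/(p\wedge q)}\le1/24 .
$$

Since $K\Theta=\kappa(I+E_X)\Theta(I+E_Y)$, condition (A1) follows.

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [19, Theorem II.13]. Take $x=\sqrt n/4$ and a union bound. With probability at least $1-6e^{-n/64}$, every $m$-column submatrix of $X$, $\widetilde X$ or $Y$ has its singular values in $[\frac12\sqrt{n/M},\frac32\sqrt{nM}]$. A matrix with at most $m$ nonzero entries has at most $m$ nonzero rows and columns, so (A2) follows.

**Step 3. Mixed powers.** We claim that, for all integers $k,l\ge0$,

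$$
\|\mathcal A^\top(E_X^kE_Y^l)\|_{(m)}\le C_1\sqrt r\,(2\eta)^{k+l}, \tag{6}
$$

where $C_1$ depends only on $M$. Let $D$ have at most $m$ nonzero entries and $\|D\|=1$, and put $N=E_{\widetilde X}^kE_Y^l$. Then

$$
\langle D,\mathcal A^\top(E_X^kE_Y^l)\rangle
=\langle\mathcal AD,(E_X^k-E_{\widetilde X}^k)E_Y^l\rangle
+\tfrac1n\langle X-\widetilde X,NYD^\top\rangle
+\tfrac1n\langle D,\widetilde X^\top NY\rangle .
$$

We have $\|E_X-E_{\widetilde X}\|\le3\|X-\widetilde X\|/\sqrt{\operatorname{tr}\Sigma_X}\le C\eta\sqrt r$. Telescoping the difference of powers bounds the first term by $Ck\eta^{k+l}\sqrt r$. The second term is at most $C\eta^{k+l}\sqrt r$, because $\|YD^\top\|\le\frac32\sqrt{nM}$.

For the third term, entry $(i,j)$ of $\widetilde X^\top NY$ is the inner product of $E_{\widetilde X}^k\widetilde X_{\cdot i}$ and $E_Y^lY_{\cdot j}$. These vectors are independent, and the first has a rotation-invariant law. The absolute cosine of their angle therefore exceeds $x$ with probability at most $2e^{-nx^2/2}$. Take $x=(1+k+l)\sqrt{8\log(p+q)/n}$. Summed over $i,j,k,l$, the failure probabilities total at most $(p+q)^{-2}$.

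By Step 2, the product of the two vector norms is at most $Cn\eta^{k+l}$. Since $\|D\|_1\le\sqrt m$, the third term is at most $C(1+k+l)\eta^{k+l}$. This proves (6).

**Step 4. Conditions (A3)–(A5).** The operator $K/\kappa-1$ sends $\Theta$ to $E_X\Theta+\Theta E_Y+E_X\Theta E_Y$. Thus $(K/\kappa-1)^jI_n$ is a sum of $3^j$ matrices $E_X^kE_Y^l$ with $k+l\ge j$. By (6),

$$
\|\mathcal A^\top(K/\kappa-1)^jy\|_{(m)}\le C_1\sqrt r\,(6\eta)^j .
$$

Expand $\phi(z)=\sum_j\phi_j(z/\kappa-1)^j$. Cauchy's estimate gives $|\phi_j|\le2^j|\phi|_{\mathbb D}$. Summing over $j\ge0$ gives (A3) with $R=2C_1\sqrt r$. Summing over $j\ge1$ gives (A4) with $\delta=12\eta$.

Condition (A5) and the stated probability follow from (2). The conditions involve only $(X,Y)$, so the auxiliary matrix $\Xi$ can be discarded. ∎

### B.2 The ADMM trajectory

From now on assume (A1)–(A5). Define

$$
G(B)=\mathcal A^\top(y-\mathcal AB),\qquad G_t=G(B_t),\qquad D_t=Z_t-Z_{t-1},\qquad\Phi_{s,t}(z)=\prod_{k=s+1}^t\frac z{z+\mu_k},
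$$

with the conventions $G_0=D_0=Z_{-1}=0$ and $\mu_0=0$.

**Lemma B.2.** *For $t\ge1$,*

$$
Z_t=\mathcal S_{\rho/\mu_t}(Z_{t-1}+G_t/\mu_t),\qquad W_t=G_t-\mu_tD_t\in\rho\,\partial\|Z_t\|_1, \tag{7}
$$

$$
G_t=G(Z_{t-1})-\mathcal A^\top\Phi_{0,t}(K)y+\mathcal A^\top\ell_t, \tag{8}
$$

*where $\ell_0=0$ and*

$$
\ell_t=\Phi_{t-1,t}(K)\big[\ell_{t-1}+(1-\mu_{t-1}K^{-1})\mathcal AD_{t-1}\big]. \tag{9}
$$

*Proof.* The first line of (3) says that $G_t=W_{t-1}+\mu_t(B_t-Z_{t-1})$. Substituting this into the other two lines gives (7).

Put $\Theta_t=y-\mathcal AB_t$ and $\Theta_0=0$. Apply $\mathcal A$ to the same identity and use $W_{t-1}=G_{t-1}-\mu_{t-1}D_{t-1}$. This gives

$$
(K+\mu_t)\Theta_t=K\Theta_{t-1}-\mu_{t-1}\mathcal AD_{t-1}+\mu_t(y-\mathcal AZ_{t-1}).
$$

Define $\ell_t=\Theta_t-(1-\Phi_{0,t}(K))y+\mathcal AZ_{t-1}$, so that (8) holds. The last display becomes $(K+\mu_t)\ell_t=K\ell_{t-1}+(K-\mu_{t-1})\mathcal AD_{t-1}$, which is (9). ∎

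Both theorems rest on the total variation

$$
v_t=\sum_{s=1}^t\|G_s-G_{s-1}\|_{(m)} .
$$

**Lemma B.3.** *If $v_t<\rho\sqrt m$, then the union of the supports of $Z_0,\dots,Z_t$ has fewer than $m$ elements, and $\mu_s\|D_s\|\le v_s$ for all $s\le t$.*

*Proof.* By (7), an entry $j$ can first become nonzero only at a time $s$ with $|G_{s,j}|>\rho$. Every $j$ in the union therefore satisfies $\sum_{s\le t}|G_{s,j}-G_{s-1,j}|>\rho$. If there were $m$ such entries, Minkowski's inequality would give $v_t>\rho\sqrt m$.

Monotonicity of the subdifferential gives $\langle W_s-W_{s-1},D_s\rangle\ge0$. Hence

$$
\mu_s\|D_s\|^2=\langle G_s-W_s,D_s\rangle\le\langle G_s-G_{s-1}+\mu_{s-1}D_{s-1},D_s\rangle .
$$

Since $D_s$ has fewer than $m$ nonzero entries, $\mu_s\|D_s\|\le\|G_s-G_{s-1}\|_{(m)}+\mu_{s-1}\|D_{s-1}\|$. Summing proves the claim. ∎

Let $\pi_{s,t}=\Phi_{s,t}(3\kappa/2)$ and $\alpha_{s,t}=1-\pi_{s,t}$. Then

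$$
0\le\alpha_{s,t}\le1\wedge\frac1\kappa\sum_{k=s+1}^t\mu_k,\qquad\alpha_{0,s}\vee\alpha_{s,t}\le\alpha_{0,t}. \tag{10}
$$

**Lemma B.4.** *Suppose each of $D_1,\dots,D_{t-1}$ has at most $m$ nonzero entries. Put*

$$
f_t=L\sum_{s=1}^{t-1}\Big(3\alpha_{s,t}+\frac{8\mu_s}\kappa\Big)\|D_s\|,\qquad \beta_t=1-\Phi_{0,t}(\kappa).
$$

*Then*

$$
v_t\le3R\alpha_{0,t}+f_t,\qquad\|G_t-\beta_t\mathcal A^\top y\|_{(m)}\le3\delta R\alpha_{0,t}+f_t .
$$

*Proof.* Solving (9) and substituting into (8) gives

$$
G_t=\mathcal A^\top(1-\Phi_{0,t}(K))y-\sum_{s\ge1}\mathcal A^\top\psi_{s,t}(K)\mathcal AD_s, \tag{11}
$$

where $\psi_{s,t}(z)=1-\Phi_{s,t}(z)+(\mu_s/z)\Phi_{s,t}(z)$ for $s<t$, and $\psi_{s,t}=0$ for $s\ge t$.

On $\mathbb D$ we have $\operatorname{Re}(1/z)\ge2/(3\kappa)$ and $|z|\ge\kappa/2$. Thus $|\Phi_{s,k}|_{\mathbb D}\le\pi_{s,k}$. Since $\Phi_{s,k-1}-\Phi_{s,k}=(\mu_k/z)\Phi_{s,k}$,

$$
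|\Phi_{s,k-1}-\Phi_{s,k}|_{\mathbb D}\le\frac{2\mu_k}\kappa\pi_{s,k}=3(\pi_{s,k-1}-\pi_{s,k}).
$$

Summing over $k$ gives

$$
\sum_{k=s+1}^t|\Phi_{s,k}-\Phi_{s,k-1}|_{\mathbb D}\le3\alpha_{s,t},\qquad
\sum_{k=s+1}^t|\psi_{s,k}-\psi_{s,k-1}|_{\mathbb D}\le3\alpha_{s,t}+\frac{8\mu_s}\kappa .
$$

In the second bound, the term $(\mu_s/z)\Phi_{s,k}$ contributes at most $2\mu_s/\kappa$ at $k=s+1$ and at most $6\mu_s/\kappa$ afterwards. The two right-hand sides also bound $|1-\Phi_{s,t}|_{\mathbb D}$ and $|\psi_{s,t}|_{\mathbb D}$, respectively.

By (A1) and (A2), $\|\mathcal A^\top\phi(K)\mathcal AD_s\|_{(m)}\le L|\phi|_{\mathbb D}\|D_s\|$. Applying this and (A3) to the increments of (11) gives the first claim. Applying it and (A4) to (11) itself gives the second. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 3.1

Work on the event of Lemma B.1. Write $\Gamma=\Gamma_t$ and suppose $44L\Gamma t^2\le\kappa$.

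**Step 1. Showing that the feedback is small.** We prove by induction that, for $k\le t$,

$$
f_k\le\frac{44L\Gamma t^2}\kappa R\alpha_{0,k},\qquad v_k\le4R\alpha_{0,k}. \tag{12}
$$

Suppose this holds before time $k$. By (A5) and Lemma B.3, each $D_s$ with $s<k$ has fewer than $m$ nonzero entries, and $\|D_s\|\le4R\alpha_{0,s}/\mu_s$. By (10) and the definition of $\Gamma$,

$$
\alpha_{0,s}\alpha_{s,k}\le\alpha_{0,k}(\alpha_{0,s}\wedge\alpha_{s,k})
\le\alpha_{0,k}\frac t\kappa\Big(\max_{i\le s}\mu_i\wedge\max_{s<j\le k}\mu_j\Big)
\le\alpha_{0,k}\frac{t\Gamma\mu_s}\kappa .
$$

Therefore $f_k\le4LR\alpha_{0,k}\,t(3\Gamma t+8)/\kappa$, which gives the first bound in (12). Lemma B.4 then gives the second.

**Step 2. Proving part (b).** For a nondecreasing schedule, $\alpha_{0,s}\le s\mu_s/\kappa$. By (12) and Lemma B.3, $\|D_s\|\le4Rs/\kappa$. Hence $\|Z_t\|\le4Rt^2/\kappa$.

**Step 3. Proving part (a).** Put $\sigma=\|\mathcal A^\top y\|_\infty$ and $\varepsilon=R(3\delta+44L\Gamma t^2/\kappa)$. We show that $\sigma\|(Z_t)_J\|\le6\varepsilon\|Z_t\|$. This is trivial unless $\sigma>6\varepsilon$, which we now assume.

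The sequence $\beta_s$ is increasing, and $\alpha_{0,s}\le\beta_s\le1$. By Lemma B.4 and (12),

$$
G_s=\beta_s\mathcal A^\top y+N_s,\qquad\|N_s\|_{(m)}\le\varepsilon\beta_s\qquad(s\le t).
$$

Let $I=\{s\le t:\varepsilon\beta_s>\rho/2\}$, which is a possibly empty final segment of $\{1,\dots,t\}$. Put $h=\sum_{s\in I}\beta_s/\mu_s$.

For $j\in J$, equation (7) gives

$$
|Z_{s,j}|\le|Z_{s-1,j}|+(|N_{s,j}|-\rho/2)_+/\mu_s .
$$

The last term vanishes for $s\notin I$. Sum over $s$ and apply Minkowski's inequality on the support of $(Z_t)_J$, which has fewer than $m$ elements. This gives $\|(Z_t)_J\|\le\varepsilon h$.

Now take $j$ with $|(\mathcal A^\top y)_j|=\sigma$. By symmetry, suppose this entry is positive. Then $G_{s,j}\ge\beta_s(\sigma-\varepsilon)\ge0$, so $Z_{s,j}\ge0$ for all $s\le t$. For $s\in I$ we have $\rho<2\varepsilon\beta_s$, and hence

$$
Z_{s,j}-Z_{s-1,j}\ge\frac{G_{s,j}-\rho}{\mu_s}\ge\frac{\beta_s(\sigma-3\varepsilon)}{\mu_s}\ge\frac{\sigma\beta_s}{2\mu_s}.
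$$

Thus $\|Z_t\|\ge\sigma h/2$, and the claim follows. ∎

### C.2 Proof of Theorem 3.2

Take $A=2400L^2$. Condition (4) implies $\nu\ge A/2\ge L$. It can be satisfied because $\kappa\ge c_0^2/M^2$ is large.

For Steps 1–3, fix $\tau$ and a set $S$ with $|S|\le m$ that contains the supports of $Z_0,\dots,Z_\tau$. By (A2), the smooth part of $\mathcal L$ is $L$-smooth and $1/L$-strongly convex on $\mathbb R^S$. For $t\le\tau$, put

$$
F_t=\mathcal L(Z_t)-\min_{\mathbb R^S}\mathcal L,\qquad d_t=\|D_t\|,\qquad g_t=\sqrt L\|\ell_t\|+R\pi_{0,t}+3Ld_t .
$$

**Step 1. One iteration.** Let $\xi_t=(G_t-G(Z_{t-1}))_S$. All penalties are at most $2\kappa$, so $\|1-\mu_{t-1}K^{-1}\|_{\rm op}\le3$. By (8), (9) and (A3),

$$
\|\xi_t\|\le\sqrt L\|\ell_t\|+R\pi_{0,t}\le\pi_{t-1,t}\,g_{t-1},\qquad g_t\le\pi_{t-1,t}\,g_{t-1}+3Ld_t. \tag{13}
$$

Smoothness and (7) give $F_t-F_{t-1}\le\langle\xi_t,D_t\rangle-(\mu_t-L/2)d_t^2$. Since $\mu_t\ge\nu\ge L$,

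$$
F_t\le F_{t-1}+\frac{g_{t-1}^2}\nu-\frac\nu4d_t^2. \tag{14}
$$

The matrix $(W_t-G(Z_t))_S=\xi_t-\mu_tD_t+(\mathcal A^\top\mathcal AD_t)_S$ is a subgradient of $\mathcal L|_{\mathbb R^S}$ at $Z_t$. Its norm is at most $g_{t-1}+\mu_td_t$, because the restricted Hessian lies between $0$ and $\mu_t$. Strong convexity gives

$$
F_t\le L(g_{t-1}^2+\mu_t^2d_t^2). \tag{15}
$$

Similarly, $-(\mathcal A^\top y)_S$ is a subgradient at zero, so $F_0\le LR^2/2$. Also $g_0=R$.

**Step 2. Contraction over one cycle.** Let $t$ be even with $t+2\le\tau$, and write $d^2=d_{t+1}^2+d_{t+2}^2$. Put $b=A/(4\nu)\le1/2$. By (4),

$$
\pi_{t,t+1}=\frac{3\kappa}{3\kappa+2\bar\mu}\le1-\frac{\bar\mu}{4\kappa}\le1-b .
$$

From (13) and convexity of the square,

$$
g_{t+1}^2\le2g_t^2+18L^2d^2,\qquad g_{t+2}^2\le(1-b)g_t^2+18L^2d^2/b .
$$

Add four inequalities: the bound on $g_{t+2}^2$, inequality (14) at times $t+1$ and $t+2$, and $1/(8L\nu)$ times (15) at time $t+2$, where $\mu_{t+2}=\nu$. After substituting the bound on $g_{t+1}^2$, we obtain

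$$
\Big(1+\frac1{8L\nu}\Big)F_{t+2}+g_{t+2}^2
\le F_t+\Big(1-\frac{A-13}{4\nu}\Big)g_t^2-\Big(\frac18-\frac{21L^2}{\nu^2}-\frac{72L^2}A\Big)\nu d^2 .
$$

Let $\gamma=(1+1/(8L\nu))^{-1}$ and $\mathcal E_t=F_t/\gamma+g_t^2$. The coefficient of $g_t^2$ is at most $\gamma$, and the last bracket is at least $1/16$. Hence

$$
\mathcal E_{t+2}+\frac\nu{16}d^2\le\gamma\,\mathcal E_t,\qquad\mathcal E_0\le2LR^2. \tag{16}
$$

**Step 3. The length of the path.** Put $x_t=\sqrt{\mathcal E_t}$. Since $1-\sqrt\gamma\ge1/(18L\nu)$, inequality (16) gives $x_t\le18L\nu(x_t-x_{t+2})$. It follows that

$$
d^2\le\frac{32}\nu x_t(x_t-x_{t+2})\le576L(x_t-x_{t+2})^2 .
$$

By telescoping, the complete cycles contribute at most $\sqrt2\cdot24\sqrt L\,x_0\le48LR$ to $\sum_td_t$. If $\tau$ is odd, (14) gives $d_\tau^2\le4\mathcal E_0/\nu\le R^2$. Thus $\sum_{t\le\tau}d_t\le49LR$. Lemma B.4 and $\mu_s\le2\kappa$ now yield

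$$
v_{\tau+1}\le3R+19L\cdot49LR\le934L^2R<\rho\sqrt m. \tag{17}
$$

**Step 4. Sparsity of the whole trajectory.** We have $v_0=0$. If $v_\tau<\rho\sqrt m$, Lemma B.3 supplies a set $S$ as required above, and (17) follows. By induction, (17) holds for every $\tau$. The union of all the supports therefore has fewer than $m$ elements.

Take $S$ to be this union, and let $Z_\infty$ minimize $\mathcal L$ on $\mathbb R^S$. By (14) and (16), $F_t\le2LR^2\gamma^{\lfloor t/2\rfloor}$ for every $t$. Strong convexity and $\gamma\le e^{-1/(9L\nu)}$ give

$$
\|Z_t-Z_\infty\|\le\sqrt{2LF_t}\le3LR\,e^{-t/(36L\nu)} .
$$

**Step 5. Identifying the limit.** By (13) and (16), $\ell_t\to0$ and $D_t\to0$. Also $\Phi_{0,t}(K)\to0$. Equations (7) and (8) then show that $G_t$ and $W_t$ both converge to $G(Z_\infty)$. The subdifferential has a closed graph, so $G(Z_\infty)\in\rho\,\partial\|Z_\infty\|_1$. Thus $Z_\infty$ minimizes $\mathcal L$ over all matrices.

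All minimizers have the same image under $\mathcal A$, by strict convexity of the squared norm. They are therefore all supported on $\{j:|G(Z_\infty)_j|=\rho\}$. By (17), $\|G(Z_\infty)\|_{(m)}\le934L^2R<\rho\sqrt m$, so this set has fewer than $m$ elements. Condition (A2) gives uniqueness, and $Z_\infty=\widehat B$. ∎

### C.3 Proof of Corollary 3.3

In model (5), $\kappa=pq/n^2$.

**Lower bound.** By Bernstein's inequality and (2), $\|\widehat\Sigma_{XY}-\Sigma_{XY}\|_\infty\le\rho/2\le1/4$ with probability at least $1-(p+q)^{-1}$. Then $J$ contains every entry other than $(1,1)$, and $\|\widehat\Sigma_{XY}\|_\infty\ge1/4$.

Take $c_0$ large and $t\le c\sqrt{\kappa/\Gamma}$ with $c$ small. By Theorem 3.1(a), every schedule with $\Gamma_t\le\Gamma$ gives

$$
Z_t=ze_1e_1^\top+N,\qquad N_{11}=0,\qquad\|N\|\le\|Z_t\|/10 .
$$

If $Z_t\ne0$, its largest singular value is at least $|z|\ge0.99\|Z_t\|$. Every leading left singular vector $\widehat u$ then satisfies $|\widehat u_2|\le\|N\|/|z|\le0.11$. Since $|u_2|>0.44$, the iterate is not accurate. Together with $T(\Gamma)\ge1$, this proves the lower bound.

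**Upper bound.** We use [1, Theorem 3.1]. Suppose $U^\star$ and $V^\star$ have at most $s_u$ and $s_v$ nonzero rows, $n\ge Cs_us_v\log(p+q)$, and $\rho\ge C\sqrt{\log(p+q)/n}$. That theorem states that $\|\widehat B-B^\star\|\le C\rho\sqrt{s_us_v}$ with probability at least

$$
1-e^{-cs_u\log(ep/s_u)}-e^{-cs_v\log(eq/s_v)}-(p+q)^{-c}.
$$

Here $s_u=2$ and $s_v=1$, so $\|\widehat B-B^\star\|\le0.005$ when $\rho\le c$.

Let $\Gamma'=\Gamma\wedge(4\kappa/A)\ge1$, $\nu=\sqrt{A\kappa/\Gamma'}$ and $\bar\mu=\Gamma'\nu$. This schedule satisfies (4) and has depth at most $\Gamma$. By Theorem 3.2, $\|Z_t-B^\star\|\le0.01$ for some $t\le C\nu\le C(1+\sqrt{\kappa/\Gamma})$. The matrix $B^\star$ has rank one and norm $\sqrt5/3$. A leading left singular vector of $Z_t$ therefore satisfies $\|(I-uu^\top)\widehat u\|\le0.01/0.73$, so $Z_t$ is accurate. ∎

### C.4 Proof of Corollary 3.4

Take $\mathcal A=X/\sqrt n$, $y=w/\sqrt n$ and $m=\lfloor n/(64\log p)\rfloor$. Then $K=\kappa(I+E_X)$. Step 2 of Lemma B.1 gives (A1) and (A2), with $L=4M$ and $\eta=24M^2\sqrt{n/p}$, on an event of probability at least $1-1/p$ that does not depend on $w$.

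The bound $\|\mathcal A^\top\Theta\|_{(m)}\le\sqrt L\|\Theta\|$ gives (A3) with $R=\sqrt L\|y\|$. Cauchy's estimate gives $\|\phi(K)-\phi(\kappa)\|_{\rm op}\le4\eta|\phi|_{\mathbb D}$, so (A4) holds with $\delta=4\eta$. The condition on $\rho$ gives (A5). The proofs in C.1 and C.2 use only (A1)–(A5) and the fact that $\kappa$ is large. ∎
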